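# Instance-Dependent Regret with Arbitrary Structure: Bounded, Iterated-Logarithmic or Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of a good bandit algorithm usually grows like $\log T$, yet some structures allow it to stay bounded. Existing conditions for bounded regret need a finite model class, a margin, or a special form of feedback. We give a necessary and sufficient condition for problems with $K$ actions, arbitrary feedback and an arbitrary model class. We assume only a finiteness condition on divergences, which can be dropped when there are finitely many outcomes.

The condition is one case of a complete classification. Every class has a *certification depth* $r\in\{0,1,\dots,K-1,\infty\}$, defined through non-interactive hypothesis tests. Bounded regret is achievable exactly when $r=\infty$, and linear regret is unavoidable when $r=0$. Otherwise the optimal instance-dependent rate is the $r$-fold iterated logarithm of $T$, up to a factor that grows arbitrarily slowly. Every value of $r$ occurs, but only $1$ and $\infty$ occur when rewards are observed and have finite variance.

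As a consequence, a Gaussian structured bandit admits bounded regret if and only if its mean vectors lie in a $\sigma$-compact set that has no confusing pair. For semialgebraic structures, we also show that an asymptotically optimal algorithm can be modified to have bounded regret wherever the Graves–Lai constant vanishes.

## 1 Introduction

We study how slowly regret can grow in a sequential decision problem with known structure. A learner repeatedly chooses one of $K$ actions and sees a random outcome. The outcome distributions and mean rewards are given by an unknown model in a known class $\mathcal M$. The reward may be part of the outcome, as in bandits and finite episodic reinforcement learning, or it may be hidden, as in partial monitoring. We ask for which functions $f$ a single learner has regret at most $C_Mf(T)$ at every $M\in\mathcal M$ and every time $T$.

The case $f\equiv1$ has been unresolved even for Gaussian bandits. Lattimore and Munos [17] show that regret is bounded if knowing the mean of the best arm to within some $\varepsilon>0$ identifies that arm as best. They also show that a *confusing pair* is an obstruction: two models agree on an arm that is best in one and suboptimal in the other. These conditions coincide for finite classes with unique best arms. For infinite classes they do not, and the cases between them have been treated one at a time. It has also been unclear whether the optimal rate can lie strictly between a constant and $\log T$.

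Both questions come down to which actions can vouch for which others. If the outcomes of a set of actions certify that those same actions are optimal, the learner can stop exploring. Otherwise, playing an action $T$ times requires about $\log T$ plays of the actions that certify it. Those plays are free if the certifying actions are optimal too. This fact must be certified in turn, at the cost of about $\log\log T$ plays of further actions, and so on. The length of the longest such chain determines the regret.

Our results are as follows.

- We define the certification depth of a class and prove that it determines the optimal rate, which is bounded, an iterated logarithm, or linear (Theorems 1–3). The class may be nonparametric, and optimal actions may be tied.
- For continuously parametrized classes, we compute the depth by iterating an explicit map on subsets of actions (Theorem 4).
- We show that intermediate rates disappear when rewards are observed (Theorem 5). We also characterize bounded regret for every Gaussian structured bandit (Corollary 2). A margin is not necessary, and the absence of confusing pairs is not sufficient.
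- We show that bounded regret on the easy part of a class costs only $O((\log\log T)^2)$ extra regret on the rest (Theorem 6).
- For finite outcome spaces, we prove the classification with no assumption on the class (Theorem 7).

The constants $C_M$ depend on the model, and we make no claim about computational efficiency.

### 1.1 Related Work

We group earlier work by the kind of guarantee it provides. The first group concerns *logarithmic regret*. Lai and Robbins [16], Agrawal, Teneketzis and Anantharam [1], and Graves and Lai [11] identified the optimal coefficient of $\log T$. This theory has been extended to partial monitoring [15] and to general interactive decision making [8, 20]. A zero coefficient gives only $o(\log T)$ regret.

The second group concerns *bounded regret*. It is attainable when the optimal mean is known [4, 10], under the margin condition of [17], and in linear contextual bandits whose optimal arms span the feature space [12]. Jun and Zhang [13] ask whether bounded regret, whenever possible, can be combined with asymptotic optimality. They achieve this for finite classes up to a constant factor, with finite-time bounds. Slivkins, Xu and Zuo [19] use confusing pairs to characterize when the greedy algorithm succeeds on finite classes, and they need a margin for infinite ones. The recent preprint [21] separates bounded from logarithmic regret when the feedback is a deterministic function of a random outcome. The works closest to ours are [17] and [13].

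The third group consists of *classification theorems*. Finite partial monitoring games are classified by their minimax regret in [2]. Our notion of an achievable rate is the one Kleinberg and Slivkins [14] use in their dichotomy for Lipschitz bandits. It parallels the universal learning rates of [3].

We borrow several techniques. Playing a plausible candidate, and exploring only when there is none, is the design used in [4, 10]. Testing countable unions of hypotheses by admitting them slowly goes back to Cover [6] and Dembo and Peres [7]; see also [9]. Stages of exponentially increasing length appear in [5], where iterated logarithms arise from a limit on the number of price changes. Our learner has no such limit. The change-of-measure inequality in our lower bound is standard [10].

## 2 Structured Decision Problems

### 2.1 Problem Formulation

Let $\mathcal A$ be a set of $K\ge2$ actions and $\mathcal O$ a measurable outcome space. A model $M$ assigns to each action $a$ a distribution $P_{M,a}$ on $\mathcal O$ and a mean reward $\mu_M(a)\in\mathbb R$. Its set of optimal actions is $A^*(M)=\arg\max_a\mu_M(a)$. We say that *rewards are observed* if a fixed function of the outcome has mean $\mu_M(a)$ under every $P_{M,a}$. This is not assumed unless stated.

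A learner chooses each action as a measurable function of the past and of a random seed. It does not know the horizon. We use the usual tape representation [18]: each action has an independent i.i.d. sequence of outcomes, and its $n$-th play reveals the $n$-th entry.

Let $N_a(T)$ be the number of plays of $a$ in the first $T$ rounds. The regret and the number of mistakes are

$$
\mathrm{Reg}(M,T)=\sum_a\Big(\max_b\mu_M(b)-\mu_M(a)\Big)\mathbb E_MN_a(T),\qquad W(T)=\sum_{a\notin A^*(M)}N_a(T).
$$

For a fixed model, $\mathrm{Reg}(M,T)$ and $\mathbb E_MW(T)$ agree up to constant factors.

A rate $f:\mathbb N\to[1,\infty)$ is *achievable* on $\mathcal M$ if some learner satisfies $\sup_T\mathrm{Reg}(M,T)/f(T)<\infty$ for every $M\in\mathcal M$. Bounded regret is the case $f\equiv1$. The iterated logarithms are

$$
\ell_0(T)=T,\qquad \ell_{r+1}(T)=\max\{1,\log\ell_r(T)\}.
$$

**Assumption 1.** *The class $\mathcal M$ is the union of subclasses $\mathcal M_1\subseteq\mathcal M_2\subseteq\cdots$ such that*

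$$
D_k:=\sup\{\mathrm{KL}(P_{M,a}\|P_{M',a}):M,M'\in\mathcal M_k,\ a\in\mathcal A\}<\infty\quad\text{for every }k.
$$

The assumption holds for any class of unit-variance Gaussian models and any class of Bernoulli models with means in $(0,1)$. It also holds for any class of densities, relative to a fixed probability measure, that are bounded above and below by positive model-dependent constants. It is needed only for lower bounds.

### 2.2 Certification Depth

A *certifier* is a family of tests $\phi_{k,E,a}$, one for each level $k\ge1$, each nonempty $E\subseteq\mathcal A$ and each $a\in E$. The test $\phi_{k,E,a}$ receives a *block* of $s_k$ independent outcomes of each action in $E$. It then accepts or rejects the claim that $a$ is optimal. The sizes $s_k$ are arbitrary positive integers, which we may take to be nondecreasing. We write $q_{k,E,a}(M)$ for the probability of acceptance under $M$.

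**Definition 1.** *A certifier is* sound *at $M$ if, for all large $k$, we have $q_{k,E,a}(M)\le1/4$ whenever $a\notin A^*(M)$.*

*An* $r$-chain *for $M$ at level $k$ is a sequence of nonempty sets $E_1\subseteq\cdots\subseteq E_{r+1}$ such that*

$$
q_{k,E_{i+1},a}(M)\ge3/4\qquad\text{for all }i\le r\text{ and }a\in E_i .
$$

*The certifier has* depth $r$ *at $M$ if an $r$-chain exists at all large levels. The chain may depend on the level.*

**Definition 2.** *For $\mathcal S\subseteq\mathcal M$, let $\mathrm{dep}(\mathcal S\mid\mathcal M)$ be the supremum of those $r$ for which some certifier is sound at every $M\in\mathcal M$ and has depth $r$ at every $M\in\mathcal S$. The* certification depth *of $\mathcal M$ is $\mathrm{dep}(\mathcal M)=\mathrm{dep}(\mathcal M\mid\mathcal M)$.*

A $K$-chain has $K+1$ nested nonempty sets, so two consecutive ones are equal. Repeating that set gives chains of every length. Hence the depth lies in $\{0,1,\dots,K-1,\infty\}$, and infinite depth is witnessed by a single certifier of depth $K$.

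### 2.3 Policies

The first policy is for infinite depth. It has to handle two difficulties. The set that certifies itself may change with the level forever, and the data on actions that are no longer played never improve. We therefore track two quantities that summarize all levels.

For nonempty $B\subseteq\mathcal A$, put $m_{k,B}=\min_{a\in B}q_{k,B,a}(M)$. For nonempty $E$ and $b\in E$, define

$$
\sigma_E=\sup\Big\{k:\max_{\emptyset\ne B\subseteq E}m_{k,B}<\tfrac34\Big\},\qquad
\tau_{E,b}=\sup\Big\{k:\max_{b\in B\subseteq E}m_{k,B}>\tfrac14\Big\}. \tag{1}
$$

We use the conventions $\sup\emptyset=0$ and $\sigma_\emptyset=\infty$. A finite $\sigma_E$ means that $E$ contains a self-certifying set at every large level. A finite $\tau_{E,b}$ implies that such sets eventually avoid $b$.

These quantities are estimated from the first $n$ outcomes of each action in $E$. Let $I(n)$ be the largest $I\ge1$ with $I^2s_I\le n^{1/4}$, or $0$ if there is none. For $k\le I(n)$ and $a\in B\subseteq E$, estimate $q_{k,B,a}$ by its acceptance frequency on the first $\lfloor n/s_k\rfloor$ blocks. Define $\hat\sigma_E(n)$ and $\hat\tau_{E,b}(n)$ as in (1) from these estimates. In doing so, restrict $k$ to $k\le I(n)$ and use the thresholds $\frac34-\frac1{I(n)}$ and $\frac14+\frac1{I(n)}$.

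We say that $E$ *passes at $n$* if $I(n)\ge1$ and $\hat\sigma_E(n)<\hat\tau_{E,b}(n)$ for every $b\in E$.

> **Figure 1: The self-certifying policy.** In each round:
>
> 1. For each nonempty $E\subseteq\mathcal A$, let $N_E=\min_{a\in E}N_a$, where $N_a$ is the current count of $a$.
> 2. If some $E$ passes at $N_E$, choose such a set of smallest cardinality and play its least-played action.
> 3. Otherwise, play the least-played action in $\mathcal A$.

The second policy is for finite depth. It moves along a chain from the largest set to the smallest.

> **Figure 2: The cascade policy.** The inputs are $r\ge1$ and levels $k(1)\le k(2)\le\cdots$.
>
> In epoch $j=1,2,\dots$, set $k=k(j)$, $L_{r+1}=2^j$, and $L_i=\lceil e^{L_{i+1}}\rceil$ for $i=r,\dots,1$. The epoch is cut off after exactly $L_1$ rounds.
>
> 1. Start an *attempt* with $F_{r+1}=\mathcal A$.
> 2. For $i=r,\dots,1$, draw $8L_{i+1}$ fresh blocks from the actions in $F_{i+1}$. Put $a$ in $F_i$ if, for some $E$ with $a\in E\subseteq F_{i+1}$, the test $\phi_{k,E,a}$ accepts on more than half of these blocks.
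> 3. If $F_1=\emptyset$, return to step 1. Otherwise, play one action of $F_1$ until the epoch ends.

## 3 Regret Analysis

### 3.1 Preliminaries

The analysis rests on two lemmas. The first describes when the decisions in Figure 1 settle.

**Lemma 1.** *Let the certifier be sound at $M$. There is a random integer $\nu$, determined by the tapes, with $\mathbb E_Me^{c\sqrt\nu}<\infty$ for every $c>0$, such that the following hold for every $E$.*

*(a) If $\sigma_E<\infty$, then some nonempty subset of $E$ passes at every $n\ge\nu$.*

*(b) If $E$ contains a suboptimal action, then either $E$ passes at no $n\ge\nu$, or some proper subset of $E$ passes at every $n\ge\nu$.*

Part (b) allows a set with a suboptimal action to pass forever. This is why the policy chooses a smallest passing set.

The second lemma extracts non-interactive tests from a learner that makes few mistakes.

**Lemma 2.** *For every integer $r\ge0$ and every $D\ge0$ there is a constant $C=C(K,r,D)\ge2$, independent of $D$ when $r=0$, with the following property.*

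*Let $\mathcal X\subseteq\mathcal Y$ be classes with $\mathrm{KL}(P_{M,a}\|P_{M',a})\le D$ for all $M\in\mathcal X$, $M'\in\mathcal Y$ and $a\in\mathcal A$. Assume that $\mathcal X=\mathcal Y$ or that $\mathcal O$ is finite. Suppose that some learner and some $T$ satisfy*

$$
\sup_{M\in\mathcal Y}\mathbb E_MW(T)\le w,\qquad\text{where }1\le w\le\ell_r(T)/C .
$$

*Then there is one level of tests $\phi_{E,a}$ that accept suboptimal actions with probability at most $1/4$ under every $M\in\mathcal Y$, and for which every $M\in\mathcal X$ has an $(r+1)$-chain.*

### 3.2 Upper Bounds

**Theorem 1.** *Suppose that $\mathrm{dep}(\mathcal M)=\infty$. With a sound certifier of depth $K$, the self-certifying policy satisfies $\mathbb E_M\exp\big(\sqrt{W(\infty)}\big)<\infty$ for every $M\in\mathcal M$. In particular, its regret is bounded.*

**Theorem 2.** *Suppose that $\mathrm{dep}(\mathcal M)\ge r$ for an integer $r\ge1$. Then the cascade policy achieves every rate $f$ with $f(T)/\ell_r(T)\to\infty$. If $\mathcal M$ is finite, it achieves $\ell_r$ itself.*

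### 3.3 Lower Bound and Classification

**Theorem 3.** *Let Assumption 1 hold, and let $r=\mathrm{dep}(\mathcal M)$ be finite.*

*(i) No rate $f$ with $\liminf_Tf(T)/\ell_r(T)=0$ is achievable.*

*(ii) If $r=0$ or $\sup_kD_k<\infty$, then every learner has $\limsup_T\mathrm{Reg}(M,T)/\ell_r(T)>0$ at some $M\in\mathcal M$.*

Together, the three theorems give our main result.

**Corollary 1.** *Under Assumption 1, exactly one of the following holds.*

1. *The depth is infinite, and bounded regret is achievable.*
2. *The depth is $r\in\{1,\dots,K-1\}$. Every rate $\omega(\ell_r)$ is achievable, and no rate $o(\ell_r)$ is.*
3. *The depth is zero, and no learner has $o(T)$ regret at every model.*

So a class on which some rate $o(\ell_{K-1})$ is achievable already admits bounded regret. By Theorem 1, it then admits a learner whose total number of mistakes has finite moments of all orders.

**Counterexample.** The slowly growing factor in the second case cannot be removed in general. Take three actions and a parameter $x\in[0,1]$. Actions 1 and 2 reveal nothing, and action 3 reveals a draw from $N(x,1)$. The only optimal action is 1 when $x=0$, and it is 2 when $x>0$.

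Comparing the mean of $k$ draws with $k^{-1/4}$ gives a sound certifier of depth 1. Hence every rate $\omega(\log T)$ is achievable. Suppose that $\log T$ were achievable. The event $\{N_1(T)>T/2\}$ would then have probability $1-o(1)$ at $0$ and $O(\log T/T)$ at each $x>0$. The data processing inequality [10] gives $\liminf_T\mathbb E_0N_3(T)/\log T\ge2/x^2$ for every $x>0$, which is a contradiction.

## 4 Depth Analysis of Common Classes

For the classes used in practice, the depth can be found without constructing tests. Define

$$
\Psi_M(E)=\big\{a\in E:\ a\in A^*(M')\text{ for all }M'\in\mathcal M\text{ with }P_{M',b}=P_{M,b}\text{ for all }b\in E\big\}.
$$

This is the set of actions in $E$ whose optimality follows from exact knowledge of the distributions on $E$. The map $\Psi_M$ is monotone in $E$. Let

$$
d(M)=\sup\{r:\Psi_M^r(\mathcal A)\ne\emptyset\},
$$

which is determined after at most $K$ iterations.

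Call a class $\{M_\theta:\theta\in\Theta\}$ *continuous* if $\Theta$ is a $\sigma$-compact metric space, the mean rewards are continuous in $\theta$, and the outcome distributions are continuous in total variation. Countable classes are continuous. The parameter set may also be any open, closed or semialgebraic subset of a Euclidean space.

**Theorem 4.** *We always have $\mathrm{dep}(\mathcal S\mid\mathcal M)\le\inf_{M\in\mathcal S}d(M)$. Equality holds if $\mathcal M$ is continuous and $\mathcal S$ is indexed by a $\sigma$-compact subset of $\Theta$.*

**Example.** Every depth $r\ge1$ occurs with $K=r+1$ actions. In model $M_0$, all outcomes are Bernoulli$(1/2)$ and only action $r+1$ is suboptimal. For $1\le j\le r$, model $M_j$ changes the outcome of action $j+1$ to Bernoulli$(3/4)$, and only action $j$ is suboptimal.

The set $\{j+1\}$ is fixed by $\Psi_{M_j}$, so $d(M_j)=\infty$. At $M_0$ we have $\Psi_{M_0}^i(\mathcal A)=\{1,\dots,r+1-i\}$, so $d(M_0)=r$. By Theorems 2–4, the optimal rate for this class is exactly $\ell_r(T)$. For instance, three actions and three models suffice to make $\log\log T$ optimal. Depth zero occurs when two models have the same outcome distributions and disjoint optimal sets.

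The example uses both ties and hidden rewards. The next theorem shows that both are needed.

**Theorem 5.** *Let $\mathcal M$ be any class.*

*(i) If every model has a unique optimal action, then $\mathrm{dep}(\mathcal M)\in\{0,1,\infty\}$.*

*(ii) If rewards are observed and have finite variance, then $\mathrm{dep}(\mathcal M)\in\{1,\infty\}$.*

With observed 1-sub-Gaussian rewards, UCB achieves $\log T$ [18]. Under Assumption 1, the optimal rate is then exactly $1$ or exactly $\log T$.

Say that $M'$ *confuses* $M$ if $P_{M',a}=P_{M,a}$ for all $a\in A^*(M)$ and $A^*(M)\cap A^*(M')=\emptyset$. We then call $(M,M')$ a confusing pair.

**Corollary 2.** *(i) A continuous class with observed rewards that satisfies Assumption 1 admits bounded regret if and only if it has no confusing pair.*

*(ii) Let $\Theta\subseteq\mathbb R^K$ be arbitrary, and let arm $a$ have reward distribution $N(\theta_a,1)$. Bounded regret is achievable if and only if $\Theta$ is contained in a $\sigma$-compact subset of $\mathbb R^K$ that has no confusing pair.*

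Part (ii) closes the gap between the two conditions of [17]. As an illustration, let $K\ge3$ and suppose we know only that the two largest means are equal and that no other two means are. This class is $\sigma$-compact and has no confusing pair, so it admits bounded regret. Yet it has no margin, and the mean of a single arm says nothing about whether that arm is optimal.

**Counterexample.** The topological condition in part (ii) is needed. Let $\Theta$ consist of the points of $[-4,0]^2$ whose larger coordinate is rational and whose smaller coordinate is irrational. It has no confusing pair.

Let $\Theta'\supseteq\Theta$ be $\sigma$-compact. The set $\{y\in[-2,-1]:(0,y)\in\Theta'\}$ is a countable union of closed sets and contains every irrational in $[-2,-1]$. By Baire's theorem it contains an interval, and hence a rational $y$. Then $(0,y)$ confuses $(y-\sqrt2,y)\in\Theta$. Thus the optimal rate on $\Theta$ is $\log T$, although the Graves–Lai constant is zero at every instance.

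## 5 Extensions to Partly Easy Classes and Unknown Supports

Often only some models in a class can certify their own optimal actions. Bounded regret on those models can be added to an existing algorithm at little cost.

**Theorem 6.** *Suppose that $\mathrm{dep}(\mathcal S\mid\mathcal M)=\infty$. Let $\mathsf B$ be any learner with regret $O(\log T)$ at each $M\in\mathcal S$. There is a learner whose regret is bounded at each $M\in\mathcal S$ and satisfies*

$$
\mathrm{Reg}(M,T)\le\mathrm{Reg}_{\mathsf B}(M,T)+C_M\,\ell_2(T)^2\qquad\text{for every }M\in\mathcal M .
$$

Consider a Gaussian bandit with a semialgebraic set of mean vectors, such as a linear, sparse, unimodal or Lipschitz bandit. Let $\mathcal S$ be the set of instances that no instance confuses. These are exactly the instances with zero Graves–Lai constant. The set $\mathcal S$ is semialgebraic by the Tarski–Seidenberg theorem, and hence $\sigma$-compact. Each $M\in\mathcal S$ has $d(M)=\infty$ (Section 7.6), so Theorem 4 gives $\mathrm{dep}(\mathcal S\mid\mathcal M)=\infty$.

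Any learner with logarithmic regret can therefore be given bounded regret on all of $\mathcal S$ without increasing its coefficient of $\log T$ anywhere. In particular, an asymptotically optimal learner stays asymptotically optimal. For these infinite classes, this shows that the two goals in the question of [13] never conflict.

Our second extension removes Assumption 1 when $\mathcal O$ is finite. Let $\Gamma(M)=\{(a,o):P_{M,a}(o)>0\}$ be the support of $M$. For $\Gamma\subseteq\mathcal A\times\mathcal O$, put

$$
\mathcal M^{=\Gamma}=\{M\in\mathcal M:\Gamma(M)=\Gamma\},\qquad \mathcal M^{\supseteq\Gamma}=\{M\in\mathcal M:\Gamma(M)\supseteq\Gamma\}.
$$

**Theorem 7.** *Let $\mathcal O$ be finite and $\mathcal M$ arbitrary. Then the conclusion of Corollary 1 holds with the depth replaced by $\min_\Gamma\mathrm{dep}(\mathcal M^{=\Gamma}\mid\mathcal M^{\supseteq\Gamma})$.*

This covers, for example, any class of finite-horizon tabular Markov decision processes with finitely many reward values and unknown supports. The actions are then the deterministic policies.

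## 6 Conclusion

The optimal instance-dependent rate of a finite-action problem is determined by the length of the longest chain of action sets in which each set is certified by the next. Regret can be bounded exactly when some set certifies itself. For continuous classes with observed rewards, this reduces to the absence of confusing pairs. We have not characterized when the slowly growing factor in Theorem 2 can be removed. Infinite action sets are also left open, since bounded regret then no longer implies finitely many mistakes.

## 7 Proofs

This section proves the theorems and Corollary 2. The two lemmas are proved in the appendix.

### 7.1 Proof of Theorem 1

Fix $M$ and take $\nu$ from Lemma 1. At every large level there is a $K$-chain, and hence a set $B$ with $m_{k,B}\ge3/4$. Therefore $\sigma_{\mathcal A}<\infty$.

Suppose that a suboptimal action $a$ is played while $N_a\ge\nu$.

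If it is played in step 2 through a set $E$, then $E$ passes at $N_E=N_a\ge\nu$. By Lemma 1(b), some proper subset $B$ passes at every $n\ge\nu$. Since $N_B\ge N_E$, it passes at $N_B$. This contradicts the choice of $E$.

If it is played in step 3, then all counts are at least $\nu$. By Lemma 1(a), some set $B$ passes at $N_B$, so step 3 is not reached.

Hence $W(\infty)\le K\nu$, and the moment bound in Lemma 1 completes the proof. ∎

### 7.2 Proof of Theorem 2

Take a sound certifier of depth $r$. The first round $t_j$ of epoch $j$ is deterministic and does not depend on the levels. Let $k(j)$ be the largest $k\le j$ with $s_k\le\inf_{t\ge t_j}f(t)/\ell_r(t)$, or $1$ if there is none. Then $k(j)$ is nondecreasing and tends to infinity.

Fix $M$. For all large $j$, three facts hold at level $k=k(j)$: the soundness inequalities are valid, an $r$-chain $E_1\subseteq\cdots\subseteq E_{r+1}$ exists, and $rKe^{-2^j}\le1/2$. The earlier epochs contribute at most a constant $C_M$ to the number of mistakes. In a later epoch, we let every attempt run to completion and allow $L_1$ rounds for the final play. This can only increase the number of mistakes.

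By Hoeffding's inequality, a test with acceptance probability at most $1/4$ wins a majority of $8L$ blocks with probability at most $e^{-L}$. A test with acceptance probability at least $3/4$ fails to win a majority with probability at most $e^{-L}$.

It follows that, for $i\le r$, the set $F_i$ contains a suboptimal action with probability at most

$$
K2^Ke^{-L_{i+1}}\le K2^{K+1}/L_i .
$$

The stage that plays $F_i$ lasts at most $8Ks_kL_i$ rounds. So one attempt, including any final play, makes at most

$$
8Ks_k2^j+rK^22^{K+4}s_k\le C's_k2^j
$$

expected mistakes, where $C'$ depends only on $K$ and $r$.

We have $E_{r+1}\subseteq F_{r+1}$. Given $E_{i+1}\subseteq F_{i+1}$, the inclusion $E_i\subseteq F_i$ fails with probability at most $Ke^{-L_{i+1}}$. An attempt therefore ends with $F_1=\emptyset$ with probability at most $1/2$. Attempts use fresh outcomes, so the epoch makes at most $2C's_k2^j$ expected mistakes.

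Let round $T$ lie in epoch $J\ge2$. Then $T$ exceeds the length of epoch $J-1$, which gives $2^{J-1}\le\ell_r(T)$. Summing over epochs,

$$
\mathbb E_MW(T)\le C_M+8C's_{k(J)}\,\ell_r(T).
$$

For large $T$ the last term is at most $8C'f(T)$.

If $\mathcal M$ is finite, one level is sound and has an $r$-chain for all models. Using that level in every epoch gives the rate $\ell_r$. ∎

### 7.3 Proof of Theorem 3

(i) Suppose that a learner achieves such a rate $f$. The classes

$$
\mathcal X_k=\{M\in\mathcal M_k:\mathbb E_MW(T)\le kf(T)\text{ for all }T\}
$$

increase to $\mathcal M$. Choose $T_k$ with $kf(T_k)\le\ell_r(T_k)/C(K,r,D_k)$. Apply Lemma 2 with $\mathcal X=\mathcal Y=\mathcal X_k$, $T=T_k$ and $w=kf(T_k)$. Use the resulting tests as level $k$ of a certifier.

Every model belongs to $\mathcal X_k$ for all large $k$. The certifier is therefore sound and has depth $r+1$ on all of $\mathcal M$. This contradicts $\mathrm{dep}(\mathcal M)=r$.

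(ii) In either case, one constant $C$ serves in Lemma 2 for all the subclasses $\mathcal M_k$. Suppose that a learner has regret $o(\ell_r(T))$ at every model. Then the classes

$$
\mathcal X_k=\{M\in\mathcal M_k:\mathbb E_MW(T)\le\ell_r(T)/C\text{ for all }T\ge k\}
$$

increase to $\mathcal M$. Choose $T_k\ge k$ with $\ell_r(T_k)\ge C$, and apply Lemma 2 with $w=\ell_r(T_k)/C$. This gives the same contradiction. ∎

### 7.4 Proof of Theorem 4

*The inequality.* Let a certifier be sound on $\mathcal M$ and have depth $r$ at $M$. There are finitely many possible $r$-chains, so one sequence $E_1\subseteq\cdots\subseteq E_{r+1}$ is an $r$-chain for $M$ at infinitely many levels.

Let $a\in E_i$ with $i\le r$, and let $M'\in\mathcal M$ agree with $M$ on $E_{i+1}$. Then $q_{k,E_{i+1},a}(M')=q_{k,E_{i+1},a}(M)\ge3/4$ for infinitely many $k$. Soundness at $M'$ forces $a\in A^*(M')$. Hence $E_i\subseteq\Psi_M(E_{i+1})$. Monotonicity gives $E_1\subseteq\Psi_M^r(\mathcal A)$, so $d(M)\ge r$.

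*Equality.* Fix an integer $r\ge1$ with $r\le d(M)$ for all $M\in\mathcal S$. Let $\Theta_k$ and $S_k$ be increasing compact sets that exhaust $\Theta$ and the index set of $\mathcal S$. We construct level $k$ of a certifier. Define

$$
V_a=\Big\{\theta\in\Theta_k:\max_b\mu_\theta(b)-\mu_\theta(a)\ge1/k\Big\},\qquad
\rho_{E,a}(\theta)=\inf_{\theta'\in V_a}\max_{b\in E}\mathrm{TV}(P_{\theta,b},P_{\theta',b}),
$$

with $\rho_{E,a}=1$ if $V_a$ is empty. The function $\rho_{E,a}$ is continuous. Since $V_a$ is compact, $\rho_{E,a}(\theta)>0$ whenever $a\in\Psi_\theta(E)$.

Consider the continuous function

$$
\theta\mapsto\max_{\emptyset\ne E_1\subseteq\cdots\subseteq E_{r+1}}\ \min_{i\le r,\ a\in E_i}\rho_{E_{i+1},a}(\theta).
$$

It is positive on $S_k$, as the choice $E_i=\Psi_\theta^{r+1-i}(\mathcal A)$ shows. By compactness it is at least $5\varepsilon$ on $S_k$ for some $\varepsilon>0$.

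Fix $E$ and $a\in E$, and put $U=\{\theta\in S_k:\rho_{E,a}(\theta)\ge5\varepsilon\}$. Take finite $\varepsilon$-nets of $U$ and $V_a$ for the pseudometric $\max_{b\in E}\mathrm{TV}$. For each pair of net points, one from each net, choose an action in $E$ and an event whose probabilities under the two points differ by at least $5\varepsilon$.

The test $\phi_{k,E,a}$ accepts if some net point of $U$ gives every chosen event a probability within $2\varepsilon$ of its empirical frequency. Choose $s_k$ so large that, for each $(E,a)$ and under any model, all these frequencies are $\varepsilon$-accurate with probability at least $3/4$.

On that event, the test accepts if $\theta\in U$. If $\theta\in V_a$, every net point of $U$ is off by at least $3\varepsilon$ on some chosen event, so the test rejects.

If $a$ is suboptimal at $\theta$, then $\theta\in V_a$ for all large $k$. The certifier is therefore sound. Every $\theta\in S_k$ has an $r$-chain at level $k$, so the certifier has depth $r$ on $\mathcal S$. ∎

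### 7.5 Proof of Theorem 5

Take a sound certifier of depth 2, if one exists, and fix $M$. At large levels, soundness implies that any 2-chain $E_1\subseteq E_2\subseteq E_3$ has $E_2\subseteq A^*(M)$.

(i) If the optimal action is unique, then $E_1=E_2$. Repeating this set gives chains of every length.

(ii) Let $\hat\mu(a)$ be the average of $k$ rewards of action $a$. By Chebyshev's inequality, the event

$$
\hat\mu(b)\ge\hat\mu(a)-k^{-1/4} \tag{2}
$$

has probability tending to $1$ if $\mu_M(b)\ge\mu_M(a)$, and tending to $0$ otherwise. For $E=\mathcal A$, accept $b$ when (2) holds for all $a$. For other sets $E$, always reject. This is a sound certifier of depth 1, so the depth is at least 1.

Now suppose that $\phi$ is sound and has depth 2. Define a new level-$k$ test for $(E,b)$. It accepts if there is an $a\in E$ for which (2) holds and $\phi_{k,E,a}$ accepts on a majority of $k$ independent blocks.

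Let $b$ be suboptimal. For an optimal $a$, condition (2) fails with probability tending to one. For a suboptimal $a$, the majority condition does. So the new certifier is sound.

Let $E_1\subseteq E_2\subseteq E_3$ be a 2-chain for $\phi$ at a large level. All actions in $E_2$ are optimal. Hence any $a\in E_1$ witnesses acceptance of $(E_2,b)$ for every $b\in E_2$, with probability tending to one uniformly over the finitely many chains. Repeating $E_2$ gives chains of every length for the new certifier. ∎

### 7.6 Proof of Corollary 2

With observed rewards, models that agree on a set of actions have the same mean rewards on it. Hence $\Psi_M(\mathcal A)=A^*(M)$. Moreover, in a model that agrees with $M$ on $A^*(M)$, either all actions of $A^*(M)$ are optimal or none is. Therefore $d(M)=1$ if some model confuses $M$, and $d(M)=\infty$ otherwise. Part (i) now follows from Theorem 4 and Corollary 1.

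Sufficiency in part (ii) follows by applying part (i) to the larger set.

For necessity, fix a learner with bounded regret on $\Theta$. For each $T$, the function $\theta\mapsto\mathrm{Reg}(\theta,T)$ is continuous on $\mathbb R^K$, because the law of the first $T$ tape entries is continuous in total variation. Hence

$$
\Theta'=\bigcup_k\{\theta\in\mathbb R^K:\|\theta\|\le k,\ \mathrm{Reg}(\theta,T)\le k\text{ for all }T\}
$$

is $\sigma$-compact and contains $\Theta$. The learner has bounded regret on $\Theta'$. By part (i), $\Theta'$ has no confusing pair. ∎

### 7.7 Proof of Theorem 6

Take a certifier that is sound on $\mathcal M$ and has depth $K$ on $\mathcal S$. Run the policy of Figure 1 with one change. If step 3 is reached in round $t$ and $\min_aN_a\ge\ell_2(t)^2$, give the round to $\mathsf B$. The learner $\mathsf B$ has its own clock, seed and tapes, and its plays are not included in the counts $N_a$.

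Fix $M\in\mathcal M$. The argument for step 2 in Section 7.1 used only soundness. So step 2 never plays a suboptimal action whose count is at least $\nu$. Up to time $T$, step 3 plays an action only if its count is below $\ell_2(T)^2$. These two steps therefore make at most $K(\nu+\ell_2(T)^2+1)$ mistakes.

The plays of $\mathsf B$ form an initial segment, of length at most $T$, of its stand-alone run. They contribute at most $\mathrm{Reg}_{\mathsf B}(M,T)$. This proves the displayed bound.

Now let $M\in\mathcal S$. By Lemma 1(a), step 3 is reached only when $\min_aN_a<\nu$. So the rounds not given to $\mathsf B$ contain at most $K\nu$ mistakes. Round $t$ is given to $\mathsf B$ only if $\ell_2(t)^2<\nu$, which implies $\log t\le e^{\sqrt\nu}$. Since $\nu$ is independent of the seed and tapes of $\mathsf B$, these rounds contribute $O(\mathbb E_Me^{\sqrt\nu})$ regret. This is finite by Lemma 1. ∎

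### 7.8 Proof of Theorem 7

Let $r$ be the minimum in the statement.

*Upper bounds.* For each $\Gamma$, take a certifier that is sound on $\mathcal M^{\supseteq\Gamma}$ and has depth $\min\{r,K\}$ on $\mathcal M^{=\Gamma}$. There are finitely many $\Gamma$, so we may use common block sizes. Any set $\Gamma$ of observed action–outcome pairs is almost surely contained in $\Gamma(M)$. Its certifier is then sound at $M$.

If $r=\infty$, run Figure 1 using, in each round, the certifier for the pairs seen so far. Let $\nu'$ be the first $n$ such that the first $n$ entries of the tapes show all of $\Gamma(M)$. It has a geometric tail. Let $\nu$ be the maximum of $\nu'$ and of the integers from Lemma 1 for all $\Gamma\subseteq\Gamma(M)$.

The argument for step 2 in Section 7.1 applies to whichever certifier is in use. When all counts are at least $\nu$, the certifier in use is that of $\Gamma(M)$, so the argument for step 3 also applies. Hence $W(\infty)\le K\nu$.

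If $1\le r<\infty$, run Figure 2 using, in each attempt, the certifier for the pairs seen in that attempt's first stage. A union bound over $\Gamma\subseteq\Gamma(M)$ multiplies the bound on admitting a suboptimal action by at most $2^{K|\mathcal O|}$. The bound on the failure probability of an attempt increases by the probability that its first stage misses part of $\Gamma(M)$. This tends to zero with the epoch index. The rest of Section 7.2 is unchanged.

*Lower bounds.* Let $r<\infty$. Suppose that a learner achieves a rate $f$ with $\liminf_T f(T)/\ell_r(T)=0$. For each $\Gamma$, let $\mathcal Y_k$ consist of the models $M\in\mathcal M$ that satisfy $P_{M,a}(o)\ge1/k$ for all $(a,o)\in\Gamma$ and $\mathbb E_MW(T)\le kf(T)$ for all $T$. Put $\mathcal X_k=\mathcal Y_k\cap\mathcal M^{=\Gamma}$.

These classes increase to $\mathcal M^{\supseteq\Gamma}$ and $\mathcal M^{=\Gamma}$. They satisfy the divergence condition of Lemma 2 with $D=\log k$. As in Section 7.3, we obtain $\mathrm{dep}(\mathcal M^{=\Gamma}\mid\mathcal M^{\supseteq\Gamma})\ge r+1$ for every $\Gamma$, a contradiction.

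If $r=0$ and a learner has regret $o(T)$ at every model, define $\mathcal Y_k$ instead with the condition $\mathbb E_MW(T)\le T/C$ for all $T\ge k$. The same contradiction follows. ∎

## 8 Appendix

**Proof of Lemma 1.** The function $I(n)$ is nondecreasing and tends to infinity. Call $n$ *accurate* if $I(n)\ge1$ and every estimate of $q_{k,B,a}$ with $k\le I(n)$ is within $1/I(n)$ of its true value.

Each estimate uses at least $n/(2s_{I(n)})$ blocks, and $I(n)^2s_{I(n)}\le n^{1/4}$. When $I(n)\ge1$, Hoeffding's inequality and a union bound give

$$
\mathbb P_M(n\text{ is not accurate})\le nK2^{K+1}\exp(-n^{3/4}). \tag{3}
$$

At an accurate $n$, the shifted thresholds ensure that $\hat\sigma_E(n)\le\sigma_E$ and $\hat\tau_{E,b}(n)\le\tau_{E,b}$. Conversely, the inequalities in (1) are strict. So any fixed level in one of the sets in (1) belongs to the corresponding estimated set at all accurate $n$ beyond a deterministic value.

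There are finitely many pairs $(E,b)$. Hence there is a deterministic $n_0$, with $I(n_0)\ge1$, such that the following hold at every accurate $n\ge n_0$.

- (α) If $\sigma_E<\infty$ and $\tau_{E,b}=\infty$ for all $b\in E$, then $E$ passes.
- (β) If $\sigma_E=\infty$ and $\tau_{E,b}<\infty$ for some $b\in E$, then $E$ does not pass.

Let $\nu$ be the least integer, no smaller than $n_0$, such that every $n\ge\nu$ is accurate. Summing (3) shows that $\mathbb E_Me^{c\sqrt\nu}<\infty$ for every $c>0$.

We also have the implication

$$
\sigma_E<\infty\ \text{ and }\ \tau_{E,b}<\infty\quad\Longrightarrow\quad\sigma_{E\setminus\{b\}}<\infty. \tag{4}
$$

Indeed, for $k>\max\{\sigma_E,\tau_{E,b}\}$, some nonempty $B\subseteq E$ has $m_{k,B}\ge3/4$, and such a set cannot contain $b$.

For (a), take a minimal $B\subseteq E$ with $\sigma_B<\infty$. It is nonempty. By (4) and minimality, $\tau_{B,b}=\infty$ for all $b\in B$. By (α), $B$ passes at every $n\ge\nu$.

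For (b), let $b\in E$ be suboptimal. Soundness gives $m_{k,B}\le q_{k,B,b}(M)\le1/4$ for all $B\ni b$ and all large $k$. Hence $\tau_{E,b}<\infty$. If $\sigma_E=\infty$, then (β) applies. Otherwise, (4) and (a) give a subset of $E\setminus\{b\}$ that passes at every $n\ge\nu$. ∎

**Proof of Lemma 2.** We may assume that $\mathcal Y$ is nonempty.

*Scales.* Put $c=(r+3)^{-K}$ and $L_{r+2}=0$. For $i=r+1,\dots,1$, define

$$
\eta_i=\exp\Big(-\frac{2(KDL_{i+1}+1)}{c}\Big),\qquad L_i=\Big\lceil\frac{4(r+1)w}{c\,\eta_i}\Big\rceil .
$$

The recursion is monotone, so $L_1\ge\cdots\ge L_{r+1}\ge w\ge1$. We have $L_{r+1}\le C_0w$ for a constant $C_0=C_0(K,r)\ge1$. For $i\le r$ we have $L_i\le\exp(C_1L_{i+1})$ for a constant $C_1=C_1(K,r,D)$. When $r=0$, take $C_1=0$.

Choose $C_2>K$ with $C_2\ge C_1+\log C_2$, and set $C=C_0C_2$. Then $C_2L_i\le\exp(C_2L_{i+1})$ for $i\le r$, and $C_2L_{r+1}\le Cw\le\ell_r(T)$. Since $\ell_r(T)>1$, exponentiating it $r$ times returns $T$. Therefore

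$$
KL_1<C_2L_1\le T. \tag{5}
$$

*Tests.* Fix $E$, $a\in E$ and $i\le r+1$. Consider the event

$$
G_{i,E,a}=\{N_a(T)>L_i\ \text{ and }\ N_b(T)\le L_{i+1}\text{ for all }b\notin E\}.
$$

Let $x$ consist of the first $T$ entries of the tapes in $E$. Let $y$ consist of the seed and the first $L_{i+1}$ entries of the other tapes. The pair $(x,y)$ determines whether $G_{i,E,a}$ occurs, because the event fails if the learner asks for any other entry by time $T$. Let $h_M(x)$ be the probability of the event when $x$ is fixed and $y$ is drawn under $M$.

We need a measurable function $h_{i,E,a}$ with two properties:

1. $h_{i,E,a}\ge\inf_{M\in\mathcal Y}h_M$ everywhere.
2. For each $M\in\mathcal Y$, we have $h_{i,E,a}\le h_M$ almost surely under $M$.

If $\mathcal O$ is finite, take the pointwise infimum. If $\mathcal X=\mathcal Y$, the laws of $x$ are mutually absolutely continuous. We then take the essential infimum, which is the pointwise infimum over a suitable countable subfamily.

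The *basic test* for $(E,a)$ accepts if $h_{i,E,a}(x)\ge\eta_i$ for some $i\le r+1$. It uses only outcomes of actions in $E$.

*Suboptimal actions.* Let $M\in\mathcal Y$ and $a\notin A^*(M)$. By property 2 and two applications of Markov's inequality, the basic test accepts with probability at most

$$
\sum_{i=1}^{r+1}\frac{\mathbb P_M(G_{i,E,a})}{\eta_i}\le\sum_{i=1}^{r+1}\frac{w}{L_i\eta_i}\le\frac c4 .
$$

*Chains.* Let $M\in\mathcal X$. The random sets $Z_i=\{a:N_a(T)>L_i\}$, for $1\le i\le r+2$, increase with $i$. The set $Z_1$ is nonempty by (5). Such a sequence has at most $(r+3)^K$ possible values. So it equals some fixed sequence $E_1\subseteq\cdots\subseteq E_{r+2}$ with probability at least $c$.

Fix $i\le r+1$ and $a\in E_i$, and take $E=E_{i+1}$. Then $\mathbb P_M(G_{i,E,a})\ge c$. Since $h_M\le1$, we have $h_M(x)\ge c/2$ with probability at least $c/2$.

For such an $x$ and any $M'\in\mathcal Y$, the divergence between the laws of $y$ under $M$ and $M'$ is at most $KDL_{i+1}$. The binary divergence satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. The data processing inequality thus gives

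$$
\frac c2\log\frac1{h_{M'}(x)}-\log2\le KDL_{i+1},
$$

so $h_{M'}(x)\ge\eta_i$. By property 1, the basic test for $(E_{i+1},a)$ accepts with probability at least $c/2$.

*Amplification.* Repeat each basic test on $\lceil64/c^2\rceil$ independent copies of $x$, and accept if the acceptance frequency exceeds $3c/8$. By Hoeffding's inequality, acceptance probabilities of at most $c/4$ become at most $e^{-2}<1/4$. Those of at least $c/2$ become at least $1-e^{-2}>3/4$. These are the required tests. ∎
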